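# On Root-n Estimation of Convolutions on Compact Groups

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ and $g$ be unknown densities on a nontrivial compact metrizable group $G$, bounded by a constant $B\ge 3/2$ but otherwise arbitrary. Given $n$ independent observations from each, we determine the minimax risk of estimating $f*g$ in $L^p(G)$, $1\le p\le 2$, up to factors depending only on $B$. It is given by a formula that counts the representations of $G$. The rate $\sqrt n$ is attainable if and only if the number of irreducible representations of dimension $k$ grows at most exponentially in $k$, and then a central limit theorem holds. A compact Lie group has this property if and only if its Lie algebra is semisimple. On such a group, an explicit plug-in estimator satisfies the central limit theorem in $L^2(G)$ for all square integrable densities, and in $\mathsf C(G)$ if three or more such densities are convolved.

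**Keywords** Convolutions · Density estimator · Compact group · Representation growth · Minimax risk

**Mathematics Subject Classification (2020)** Primary 62G07 · 60B15 · Secondary 60F17 · 43A30

## 1 Introduction

Let $Y$ and $Z$ be independent random elements of a group $G$ with unknown densities $f$ and $g$, so that $YZ$ has density $f*g$. On $\mathbb R^d$ and $\mathbb T^d$, this density can often be estimated at rate $\sqrt n$ from samples of $Y$ and $Z$, although $f$ and $g$ cannot, see [6, 8, 9, 19, 22, 23]. Nickl [19] derived such results from a continuity argument. Density estimators converge at rate $\sqrt n$ in Sobolev norms of negative order, and convolution with a sufficiently smooth function is continuous for these norms. In dimension one the argument needs smoothness greater than $1/2$. To our knowledge, all existing results of this type assume some smoothness or decay of Fourier transforms.

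It is noted in Sect. 4.2 of [19] that the continuity argument loses something in $L^2(G)$: if $g$ is known, the central limit theorem holds for *every* $g\in L^2(G)$. We ask whether this loss is inherent in convolution or is a property of the group. On which compact groups can $f*g$ be estimated at rate $\sqrt n$ when both factors are unknown and neither is smooth?

To make convolution with all of $L^2(G)$ continuous, one has to estimate $f$ in the norm of the operator $K\mapsto f*K$. On the torus this cannot be done uniformly in $f$, because an oscillation of unknown frequency cannot be found. On a nonabelian group, representations of large dimension contribute little to this norm. This is the basic fact about quasirandom groups, see [1, 10]. One might therefore discard these representations and use the empirical Fourier coefficients of the others. On $SU(2)$, however, the resulting error is at best of order $n^{-1/4}$, see Sect. 4.3.

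It turns out that one has to count the representations. Let $N_k$ be the number of unitary representations of dimension $k$, and let $m_n$ be the first dimension $k$ in which $G$ has a nontrivial representation and $k+\log N_k\ge n$. Theorem 1 shows that the minimax risk over densities bounded by $B\geq 3/2$, in $L^p(G)$ with $1\le p\le2$, is of order $m_n^{-1/2}$. The constants depend neither on $n$ nor on $G$. Theorem 2 deduces that the central limit theorem for such densities is possible exactly when the representation growth is at most exponential. Under polynomial growth, for instance on $SO(3)$, Theorem 3 gives an explicit estimator that needs no tuning and only requires $f,g\in L^2(G)$. We do not treat noncompact groups, or two factors in $L^p(G)$ with $p>2$.

Earlier work on density estimation on compact groups and manifolds, e.g., [11, 13, 20], concerns recovery of a density itself, at rates governed by its regularity. Exponential representation growth occurs in the theory of expanders [18], but we know of no previous connection to this problem. We borrow minimum distance estimation from robust means (cf. [7, 15]), one-step corrections with sample splitting [21], and singular value thresholding [5]. Theorem 3 rests on the matrix concentration inequalities of [2, 3], which were applied to random Cayley graphs in [3].

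In Sect. 2 we study density estimators as convolution operators. Section 3 contains the main theorems, and Sect. 4 gives applications.

## 2 Density Estimators as Convolution Operators

### 2.1 Some Norms and Counting Functions on $G$

Throughout, $G$ is a compact metrizable group with more than one element, and $\lambda$ is its Haar probability measure. Integrals and $L^p$-norms refer to $\lambda$. We write $\mathcal P_B$ for the set of probability densities bounded by $B$. The letters $c,C$ denote positive constants, universal unless stated otherwise, that may change from line to line. Representations are continuous and are counted up to equivalence. We refer to [4, 12] for the facts about them used below.

For an irreducible unitary representation $\pi$ of dimension $d_\pi$ and a finite signed measure $\mu$, put $F\mu(\pi)=\int\pi\,d\mu$. We identify a function $u$ with $u\,d\lambda$. Then $(u*u')(z)=\int u(x)u'(x^{-1}z)\,d\lambda(x)$ satisfies $F(u*u')=Fu\,Fu'$. Denoting the operator norm of a matrix by $\|\cdot\|$, define the Schatten norms
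$$\|u\|_{S_q}=\Big(\sum_\pi d_\pi\operatorname{tr}|Fu(\pi)|^q\Big)^{1/q},\qquad \|u\|_{S_\infty}=\sup_\pi\|Fu(\pi)\|.$$
The last one is the norm of convolution with $u$ on $L^2(G)$, from either side. We have $\|u\|_{S_2}=\|u\|_2$, $\|u\|_\infty\le\|u\|_{S_1}$, and
$$\|u*u'\|_{S_r}\le\|u\|_{S_q}\|u'\|_{S_{q'}},\qquad 1/r=1/q+1/q'.\tag{1}$$
Plancherel's theorem gives
$$\|Fu(\pi)\|\le d_\pi^{-1/2}\|u\|_2.\tag{2}$$

Let $Y_1,\dots,Y_n$ and $Z_1,\dots,Z_n$ be independent samples from $\mathbb P=f\,d\lambda$ and $\mathbb Q=g\,d\lambda$, with empirical measures $\mathbb P_n$ and $\mathbb Q_n$. Since translations are isometries of $L^2(G)$,
$$E\|(\mathbb P_n-\mathbb P)*K\|_2^2\le\|K\|_2^2/n,\qquad E\|K*(\mathbb P_n-\mathbb P)\|_2^2\le\|K\|_2^2/n.\tag{3}$$

Let $r_k$ be the number of irreducible unitary representations of dimension $k$, and $N_k$ the number of all unitary representations of dimension $k$. Both may be infinite, and $N_k$ is nondecreasing. Let $d_G$ be the least dimension of a nontrivial irreducible unitary representation. We set
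$$\ell_k=k+\log N_k,\qquad m_n=\min\{k\ge d_G:\ell_k\ge n\}\le\max(n,d_G).\tag{4}$$

**Definition 1** We say that $G$ has *property E* if $r_k\le e^{ak}$ for some $a<\infty$ and all $k$. It has *property P* if $r_k\le ak^a$ for some $a<\infty$ and all $k$.

**Lemma 1**

1. *If $\ell_m\le n$, then $\ell_k\le 3k(n/m)\log(em/k)$ for all $k\le m$.*
2. *If $a\ge0$ and $r_k\le(m/k)e^{ak}$ for all $k\le m$, then $\log N_m\le(a+2)m$.*
3. *Property E is equivalent to $\sup_k\ell_k/k<\infty$, and also to $\inf_nm_n/n>0$.*

*Proof* Let $j=\lfloor m/k\rfloor\ge m/(2k)$. A $j$-tuple of $k$-dimensional representations is determined by its direct sum together with an assignment of the irreducible constituents, at most $jk$ in number, to $j$ places. Hence $N_k^j\le j^{jk}N_m$, and $\ell_k\le k\log(em/k)+2kn/m$. Part 1 follows because $m\le n$.

For Part 2, put $z=e^{-a-1}$. Then $N_mz^m\le\prod_{k\le m}(1-z^k)^{-r_k}$, so that
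$$\log N_m\le(a+1)m+2m\sum_{k\ge1}e^{-k}/k\le(a+2)m.$$

The first equivalence in Part 3 follows from Part 2 and $r_k\le N_k$. If $\ell_k\le Ak$ for all $k$, then $n\le Am_n$. Conversely, suppose that $m_n\ge n/A$ for all $n$. For $k\ge d_G$, the inequality $\ell_k\ge n$ forces $n\le Ak$, whence $\ell_k\le Ak+1$. □

### 2.2 Convergence in Operator Norms

#### 2.2.1 A Minimum Norm Estimator

For $\Delta\in L^2(G)$, arrange the nonzero singular values of all the matrices $F\Delta(\pi)$, with multiplicities, in one list $\sigma_1\ge\sigma_2\ge\cdots$. Let $\sigma_j$ belong to $\pi_j$, and put $k_j=d_{\pi_1}+\dots+d_{\pi_j}$. Then $\|\Delta\|_{S_q}^q=\sum_jd_{\pi_j}\sigma_j^q$ and $k_j\sigma_j^2\le\|\Delta\|_2^2$.

**Proposition 1** *Let $B\ge1$ and $t\ge1$. There is an estimator $\tilde f$ with values in $\mathcal P_B$, based on $n$ observations, with the following property. For every $f\in\mathcal P_B$, with probability at least $1-2e^{-t}$, the difference $\Delta=\tilde f-f$ satisfies*
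$$\|\Delta\|_2^2\le\Big|\int f\Delta\Big|\qquad\text{and}\qquad\sigma_j^2\le CB\,\frac{\ell_{k_j}+t}{nk_j}\quad\text{for all }j.\tag{5}$$

*Proof* Let $\ell_k\le n$, and consider a $k$-dimensional representation that contains each $\pi$ with multiplicity $\nu_\pi$. The families $A=(A_\pi)$ of complex $d_\pi\times\nu_\pi$ matrices form a real vector space of dimension $2k$. We equip it with the two norms $|A|_2=(\sum\|A_\pi\|_{HS}^2)^{1/2}$ and $|A|_\infty=\max\|A_\pi\|$, and define
$$\phi_{A,U}(x)=\operatorname{Re}\sum_\pi\sqrt{d_\pi}\,\operatorname{tr}\big(A_\pi^*\pi(x)U_\pi\big).$$
By Schur orthogonality, $\|\phi_{A,U}\|_2\le|A|_2|U|_\infty$. Let $A$ and $U$ run through $1/4$-nets of the respective unit balls, each of size at most $9^{2k}$. Doing so for all representations of dimension $k$, we obtain a set $\mathcal T_k$ of at most $9^{4k}N_k\le e^{9\ell_k}$ functions.

Suppose that $k=k_j$. Take $\nu_\pi=\#\{i\le j:\pi_i=\pi\}$, and let the columns of $U_\pi$ be the corresponding right singular vectors of $F\Delta(\pi)$. The supremum of $\int\Delta\phi_{A,U}$ over $|A|_2\le1$ is then $(\sum_{i\le j}d_{\pi_i}\sigma_i^2)^{1/2}$. The norm of a bilinear form is at most twice its maximal modulus on $1/4$-nets, so
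$$\sqrt{k_j}\,\sigma_j\le2\max_{\phi\in\mathcal T_{k_j}}\Big|\int\Delta\phi\Big|.\tag{6}$$

Put $x_k=10\ell_k+t$. For $\phi\in\mathcal T_k$, let $\bar\phi$ be $\phi$ clipped to $[-T_k,T_k]$, where $T_k=\sqrt{Bn/x_k}$. Let $\mathcal U$ be the closed convex set of those $u\in\mathcal P_B$ for which
$$\Big|\int u\bar\phi-\mathbb P_n\bar\phi\Big|\le3\sqrt{Bx_k/n}\qquad\text{whenever }\ell_k\le n,\ \phi\in\mathcal T_k.$$
We define $\tilde f$ as the element of least $L^2$-norm in $\mathcal U$, and $\tilde f=1$ if $\mathcal U$ is empty. (On $\{\mathcal U\neq\emptyset\}$ it is a limit of penalized minimizers that depend continuously on the finitely many $\mathbb P_n\bar\phi$, so it is measurable.) Since $\mathbb P\bar\phi^2\le B$, Bernstein's inequality shows that $f\notin\mathcal U$ has probability at most $\sum_k2e^{9\ell_k-x_k}\le2e^{-t}$.

Let $f\in\mathcal U$. Minimality gives $\int\tilde f\Delta\le0$, which implies the first inequality in (5). For $\phi\in\mathcal T_k$ we use $|\Delta|\le B$ and $|\phi-\bar\phi|\le\phi^2/T_k$ to obtain
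$$\Big|\int\Delta\phi\Big|\le6\sqrt{Bx_k/n}+B/T_k=7\sqrt{Bx_k/n}.$$
With (6), this proves the second inequality if $\ell_{k_j}\le n$. If $\ell_{k_j}>n$, it follows from $k_j\sigma_j^2\le\|\Delta\|_2^2\le2B$. □

Under property E, (5) says in particular that $\|\tilde f-f\|_{S_\infty}^2\le Ct/n$, with $C$ depending on $B$ and $G$. For sharp rates on all groups, the appropriate norm is that of $S_4$.

**Proposition 2** *Let $n\ge2$ and $f\in\mathcal P_B$. Construct $\tilde f$ with $t=2\log n$ from between $n/3$ and $n$ observations, and put $\Delta=\tilde f-f$.*

1. *If $m_n>d_G$, then $E\|\Delta\|_{S_4}^4\le CB^2/m_n$.*
2. *If $G$ has property E, then $E\|\Delta\|_2^2\to0$ and $nE\|\Delta\|_{S_4}^4\to0$ as $n\to\infty$.*

*Proof* We always have $\|\Delta\|_{S_4}^4\le\|\Delta\|_2^4\le4B^2$, and (5) fails with probability at most $2n^{-2}$. So we may assume (5).

For Part 1, let $m=m_n-1$, so that $m\le\ell_m<n$. By Lemma 1, if $k_j\le m$ then $\sigma_j^2\le CB\,b(k_j)$, where $b(k)=m^{-1}\log(em/k)+t/(nk)$. Since $b$ is decreasing,
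$$\sum_{k_j\le m}d_{\pi_j}\sigma_j^4\le CB^2\sum_{k\le m}b(k)^2\le CB^2\Big(\frac1m+\frac{t^2}{n^2}\Big)\le\frac{CB^2}m.$$
For the remaining $j$ we have $\sigma_j^2\le2B/m$, and they contribute at most $4B^2/m$.

In Part 2, constants may depend on $B$ and $G$. We have $\sigma_j^2\le C/n+Ct/(nk_j)$, and hence $\|\Delta\|_{S_\infty}^2\le Ct/n$. For every trigonometric polynomial $f_0$,
$$\|\Delta\|_2^2\le\Big|\int f\Delta\Big|\le\|f_0\|_{S_1}\|\Delta\|_{S_\infty}+\sqrt{2B}\,\|f-f_0\|_2.$$
This proves the first claim. Next, $\sigma^2\le\alpha+\beta$ implies $\sigma^4\le2\alpha\sigma^2+\beta^2$. Summing over $j$ gives $\|\Delta\|_{S_4}^4\le C(\|\Delta\|_2^2/n+t^2/n^2)$, which proves the second. □

#### 2.2.2 Singular Value Thresholding

The preceding estimator uses $B$ and a very large number of constraints. Under property P, a simple one is available. For a matrix $M$, let $\tau_n(M)$ be obtained by replacing each singular value $\sigma$ of $M$ by $(\sigma-3/\sqrt n)_+$. Define a real trigonometric polynomial $\hat f_n$ by
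$$F\hat f_n(\pi)=\begin{cases}F\mathbb P_n(\pi),&d_\pi\le\log n,\\ \tau_n(F\mathbb P_n(\pi)),&\log n<d_\pi\le n,\\ 0,&d_\pi>n.\end{cases}\tag{7}$$

**Proposition 3** *Suppose that $G$ has property P and that $f\in L^2(G)$ is a density. Then*
$$\|\hat f_n-f\|_{S_\infty}=O_P(n^{-1/2}),\qquad\|\hat f_n-f\|_2=o_P(1).$$
*For every $K\in L^2(G)$, both $(\hat f_n-\mathbb P_n)*K$ and $K*(\hat f_n-\mathbb P_n)$ are $o_P(n^{-1/2})$ in $L^2(G)$.*

*Proof* We use two known inequalities. Let $W$ be a sum of independent centered self-adjoint $D\times D$ random matrices of norm at most $R$. Put $\sigma^2=\|EW^2\|$ and $v^2=\sup_{\|M\|_{HS}\le1}E|\operatorname{tr}(MW)|^2$. For $t>0$, each of the bounds
$$\|W\|\le2\sigma+C\big\{(v\sigma)^{1/2}(\log D)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big\},\tag{8}$$
$$\|W\|\le C(\sigma t^{1/2}+Rt)\tag{9}$$
fails with probability at most $2De^{-t}$. The first is Theorem 1.4 in [2], which relies on [3]. The second is the matrix Bernstein inequality [24].

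Let $d_\pi=k\le n$. Split $\sqrt n\,F(\mathbb P_n-\mathbb P)(\pi)=X'+X''$ by restricting $\mathbb P_n-\mathbb P$ to $\{f\le\sqrt k\}$ and to its complement. Replace each part $X$ by the self-adjoint matrix $\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$, which has the same norm. For both parts, $R\le2/\sqrt k$.

For $X'$ we have $\sigma\le1$ because $\pi$ is unitary. We also have $v^2\le2/\sqrt k$, because $\int|\operatorname{tr}(M\pi)|^2=\|M\|_{HS}^2/k$ and the density is at most $\sqrt k$. For $X''$ we have $\sigma^2\le\mathbb P(f>\sqrt k)\le\|f\|_2^2/\sqrt k$. Apply (8) to $X'$ and (9) to $X''$ with $t=\log^2k$. If $k$ exceeds a constant depending only on $\|f\|_2$, this gives
$$\Pr\big(\|F(\mathbb P_n-\mathbb P)(\pi)\|>3/\sqrt n\big)\le8ke^{-\log^2k}.\tag{10}$$
By property P, the sum of these probabilities over $L\le d_\pi\le n$ tends to zero as $L\to\infty$, uniformly in $n$. Only finitely many $\pi$ have $d_\pi<L$. Therefore
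$$\max_{d_\pi\le n}\|F(\mathbb P_n-\mathbb P)(\pi)\|=O_P(n^{-1/2}).$$
Thresholding moves a matrix by at most $3/\sqrt n$, and (2) handles $d_\pi>n$. This proves the first claim.

By (10) and Weyl's inequality for singular values, with probability tending to one we have $\|F\hat f_n(\pi)\|_{HS}\le\|Ff(\pi)\|_{HS}$ for all $d_\pi>\log n$. These $\pi$ then contribute at most $4\sum_{d_\pi>\log n}d_\pi\|Ff(\pi)\|_{HS}^2\to0$ to $\|\hat f_n-f\|_2^2$. The contribution of the others has expectation at most $n^{-1}\sum_{d_\pi\le\log n}d_\pi^2\to0$.

Finally, if $K$ is a trigonometric polynomial, the two convolutions vanish for large $n$. The general case follows by approximating $K$ in $L^2(G)$ and using the first claim and (3). □

## 3 Convolutions of Density Estimators

Define the minimax risk
$$\mathcal R_{n,p}(G,B)=\inf_{\hat h}\sup_{f,g\in\mathcal P_B}E\|\hat h-f*g\|_p,$$
where the infimum extends over all estimators based on the two samples.

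**Theorem 1** *There are universal constants $c,C>0$ such that, for every nontrivial compact metrizable group $G$, every $n\ge1$, $B\ge3/2$ and $1\le p\le2$,*
$$c\,m_n^{-1/2}\le\mathcal R_{n,p}(G,B)\le CB\,m_n^{-1/2}.$$
*Moreover, for every estimator $\hat h$, possibly randomized, there are continuous densities $f,g$ with values in $[1/2,3/2]$ such that*
$$\Pr\big(\|\hat h-f*g\|_1\ge c\,m_n^{-1/2}\big)\ge1/7.\tag{11}$$

*Proof* It suffices to prove the upper bound for $p=2$, and (11).

If $m_n=d_G$, take $\hat h=1$. By (1) and (2), $\|f*g-1\|_2\le\|f-1\|_{S_\infty}\|g\|_2\le Bd_G^{-1/2}$.

Otherwise $2\le m_n\le n$. Split $\{1,\dots,n\}$ into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. For $i=1,2$, let $\mathbb P^i,\mathbb Q^i$ be the empirical measures of part $i$. Let $\tilde f_i,\tilde g_i$ be the estimators of Proposition 2 computed from the other part. Put
$$\hat h_n=\sum_{i=1}^2\frac{n_i}n\big(\mathbb P^i*\tilde g_i+\tilde f_i*\mathbb Q^i-\tilde f_i*\tilde g_i\big).\tag{12}$$
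Then
$$\hat h_n-f*g=\sum_{i=1}^2\frac{n_i}n\Big((\mathbb P^i-\mathbb P)*\tilde g_i+\tilde f_i*(\mathbb Q^i-\mathbb Q)-(\tilde f_i-f)*(\tilde g_i-g)\Big).\tag{13}$$
By (3), applied conditionally, the first two terms have expected $L^2$-norm at most $\sqrt{B/n_i}$. By (1), the norm of the third is at most $\|\tilde f_i-f\|_{S_4}\|\tilde g_i-g\|_{S_4}$. Its expectation is at most $CBm_n^{-1/2}$ by Proposition 2. This proves the upper bound.

For the lower bound, matrix coefficients cannot serve directly as perturbations of the uniform density, since they may be large after normalization in $L^2(G)$. We apply a sine function to randomly chosen coefficients, in the manner of Gaussian rounding. The following lemma concerns irreducible *real orthogonal* representations. We call a function *admissible* if it is continuous, has integral zero, and is bounded in modulus by 2.

**Lemma 2** *There are universal constants $\eta,c,M_0>0$ with the following properties.*

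1. *If $G$ has a nontrivial irreducible orthogonal representation of dimension $D$, then there are admissible $\psi,\phi_1,\dots,\phi_L$ with $L\ge2$, $\log L\ge cD$, and*
$$\|\phi_i*\psi-\phi_j*\psi\|_1\ge\eta D^{-1/2}\qquad(i\ne j).$$
2. *If $G$ has at least $sM$ such representations of dimension $D$, where $s\ge1$ and $M\ge M_0$ are integers, then there are admissible pairs $(\phi_i,\psi_i)$, $i\le L$, with $L\ge2$, $\log L\ge cs\log M$, and*
$$\|\phi_i*\psi_i-\phi_j*\psi_j\|_1\ge\eta(sD)^{-1/2}\qquad(i\ne j).$$

*Proof* Let $\pi_1,\dots,\pi_s$ be inequivalent nontrivial irreducible orthogonal representations on $\mathbb R^D$. Let $\rho$ be their direct sum, acting on $\mathbb R^m$ with $m=sD$. Let $\Sigma$ be the set of $w=(w_1,\dots,w_s)\in\mathbb R^m$ with $|w_i|^2=1/s$ for all $i$.

For $a\in\mathbb R^m$, the matrix $\int\pi_ia_ia_j^T\pi_j^T$ intertwines $\pi_j$ and $\pi_i$, so it vanishes for $i\ne j$. For $i=j$ it is also symmetric, and hence equals $|a_i|^2/D$ times the identity. Thus
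$$\int\langle\rho(x)a,w\rangle^2\,d\lambda(x)=|a|^2/m\qquad(a\in\mathbb R^m,\ w\in\Sigma).\tag{14}$$

Fix $v\in\Sigma$. For $\gamma\in\mathbb R^m$ and $w\in\Sigma$, obtain admissible functions $\phi$ and $\psi$ by subtracting their integrals from
$$x\mapsto\sin\langle\rho(x)\gamma,w\rangle\qquad\text{and}\qquad y\mapsto\sin\langle\rho(y)v,\gamma\rangle.$$
Their convolution is $h=Q-\int Q$, where
$$Q(z)=\int\sin\langle\rho(x)\gamma,w\rangle\,\sin\langle\rho(x)\gamma,\rho(z)v\rangle\,d\lambda(x).$$
Put $\chi(z)=\langle\rho(z)v,w\rangle$, so that $\int\chi=0$ and $\|\chi\|_2^2=1/m$. Also put
$$U=m\int h\chi,\qquad V=\sqrt m\,\|h\|_4,$$
and note that $|U|\le V$.

Now let $\gamma$ be standard Gaussian, and let $w$ be independent of $\gamma$ and uniform on $\Sigma$. For standard normal $\xi,\xi'$ that are jointly normal with correlation $r$, one has $E\sin\xi\sin\xi'=e^{-1}\sinh r$. Hence $E_\gamma Q(z)=e^{-1}\sinh\chi(z)$. Since $r\sinh r\ge r^2$, it follows that $EU\ge e^{-1}$.

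Both $w$ and $\rho(z)v$ lie in $\Sigma$, so (14) shows that $Q(z)$ is a $2m^{-1/2}$-Lipschitz function of $\gamma$. By Gaussian concentration [14],
$$E|Q(z)-E_\gamma Q(z)|^4\le C/m^2.$$
Furthermore, $|E_\gamma Q(z)|\le|\chi(z)|$, and $\chi(z)$ is a sum of $s$ independent symmetric variables with variance $1/(s^2D)$ and fourth moment at most $3/(s^2D)^2$. So $E\chi(z)^4\le3/m^2$. Integrating over $z$, we obtain $EV^4\le C$.

By the Cauchy–Schwarz inequality,
$$e^{-1}\le EU\le(2e)^{-1}+(EV^2)^{1/2}\Pr\big(U\ge(2e)^{-1}\big)^{1/2}.$$
Together with Markov's inequality for $V$, this yields universal constants $c_0\le1\le C_0$ such that
$$\Pr(U\ge c_0,\ V\le C_0)\ge c_0.$$
We call $(\gamma,w)$ *good* if it belongs to this event.

Let $h,\chi$ come from a good pair, and let $h'$ come from another good pair, possibly for another $\rho$ with the same $s$ and $D$. We say that $h$ and $h'$ are *close* if $\|h-h'\|_1<\eta m^{-1/2}$. Since $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, we can fix $\eta$ so that closeness implies $\|h-h'\|_2\le(c_0/2)m^{-1/2}$, and therefore
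$$m\int h'\chi\ge c_0/2.\tag{15}$$

For Part 1 take $s=1$. Fix $\gamma$ such that the good $w$ have measure at least $c_0$ on the sphere. This also fixes $\psi$. For given $h'$, the left side of (15) is a linear form in $w$ of norm at most $C_0$. So the $w$ for which $h$ is close to $h'$ lie in a spherical cap of measure at most $e^{-c_1D}$, with $c_1=c_0^2/(8C_0^2)$. Greedy selection produces at least $c_0e^{c_1D}$ functions, no two of which are close. We can also always find two such functions: if $w$ is good then so is $-w$, and $h'=-h$ violates (15). Part 1 follows.

For Part 2, divide $sM$ representations into $s$ groups of size $M$. For each of the $M^s$ choices $\theta=(\pi_1,\dots,\pi_s)$ of one member from each group, fix a good pair, and let $h_\theta$ be the resulting function. Fix $\theta'$. Let $b_\pi/\sqrt m$ be the norm of the projection of $h_{\theta'}$ onto the span of the coefficients of $\pi$. These spans are orthogonal, so $\sum_\pi b_\pi^2\le C_0^2$.

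Each of the $s$ summands of $\chi$ has norm $(sm)^{-1/2}$. Hence, if $h_\theta$ is close to $h_{\theta'}$, then (15) gives
$$\sum_{i\le s}b_{\pi_i}\ge c_0\sqrt s/2.$$
Put $\Gamma=\{\pi:b_\pi\ge c_0/(4\sqrt s)\}$ and $\kappa=16C_0^2/c_0^2$, so that $|\Gamma|\le\kappa s$. The $\pi_i$ in $\Gamma$ contribute at least $c_0\sqrt s/4$ to the last sum. By the Cauchy–Schwarz inequality, there are at least $s/\kappa$ of them. Specifying first which elements of $\Gamma$ occur in $\theta$, we see that at most $2^{\kappa s}M^{s-s/\kappa}$ choices of $\theta$ have this property. With $M_0=2^{2\kappa^2}$, greedy selection gives $L\ge M^{s/(2\kappa)}\ge2$. □

We return to (11) and use Birgé's form of Fano's lemma, Corollary 2.18 in [16]. It implies the following. If $L\ge2$ laws all have Kullback–Leibler divergence at most $\frac12\log L$ from the first of them, then any rule for deciding between them errs with probability at least $1/(2e+1)>1/7$ under one of them. Independent randomization does not change the divergences. If $\phi,\phi'$ are admissible and $\delta\le1/4$, then $1+\delta\phi$ and $1+\delta\phi'$ are densities with values in $[1/2,3/2]$. Their divergence is at most their $\chi^2$-distance, and so at most $32\delta^2$.

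We also recall that an irreducible unitary representation of dimension $k$ is a constituent of the complexification of an irreducible orthogonal representation of dimension $k$ or $2k$. This complexification has at most two constituents.

Write $m=m_n$, and let $C_1$ be a large universal constant. Suppose first that $n\ge C_1m$, and put $a=n/(2m)$. Then $\log N_m\ge n-m>(a+2)m$. By Lemma 1 there is $k\le m$ with $r_k>(m/k)e^{ak}$. Hence there are at least $(r_k-1)/4$ nontrivial irreducible orthogonal representations of one dimension $D\in\{k,2k\}$. Put
$$s=\lfloor m/k\rfloor,\qquad M=\lceil e^{ak/2}\rceil.$$
If $C_1$ is large enough, then $M\ge M_0$ and $sM\le(r_k-1)/4$. Also $sD\le2m$ and $s\log M\ge n/8$.

Take $f_i=1+\delta\phi_i$ and $g_i=1+\delta\psi_i$ from Part 2 of Lemma 2. The laws of the data have divergences at most $64n\delta^2$, which is at most $\frac12\log L$ for a small universal $\delta$. The convolutions $f_i*g_i=1+\delta^2\phi_i*\psi_i$ are $\delta^2\eta(2m)^{-1/2}$-separated in $L^1(G)$. Applying Birgé's lemma to the rule that selects the convolution nearest to $\hat h$ gives (11).

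Suppose now that $n<C_1m$. Use Part 1 of Lemma 2 with $D\in\{d_G,2d_G\}$. Take $f_i=1+\delta\phi_i$ and $g=1+\psi/4$, where $\delta^2$ is a small universal multiple of $\min(1,D/n)$. The divergences are again at most $\frac12\log L$. The separation is at least $c\max(n,D)^{-1/2}\ge c'm^{-1/2}$, and (11) follows. □

We turn to limit theorems. Consider the expansion
$$\big\|\hat h_n-f*g-(\mathbb P_n-\mathbb P)*g-f*(\mathbb Q_n-\mathbb Q)\big\|_2=o_P(n^{-1/2}).\tag{16}$$
By the central limit theorem in Hilbert space (Theorem 10.5 in [14]), it implies that $\sqrt n(\hat h_n-f*g)$ converges in law in $L^2(G)$ to a centered Gaussian variable $\mathbb G$. For real $\phi\in L^2(G)$,
$$\operatorname{Var}\int\phi\,\mathbb G=\operatorname{Var}E[\phi(YZ)\mid Y]+\operatorname{Var}E[\phi(YZ)\mid Z].$$
The next theorem shows that property E is necessary even if no uniformity in $f$ and $g$ is required.

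**Theorem 2** *For $B\ge3/2$, the following are equivalent.*

1. *$G$ has property E.*
2. *$\mathcal R_{n,p}(G,B)=O(n^{-1/2})$ for one, or for all, $p\in[1,2]$.*
3. *There are estimators $\hat h_n$ that satisfy (16) for all $f,g\in\mathcal P_B$.*
4. *There are estimators $\hat h_n$ such that $\|\hat h_n-f*g\|_1=O_P(n^{-1/2})$ for each fixed pair of continuous densities $f,g\in\mathcal P_B$.*

*Proof* Statements 1 and 2 are equivalent by Theorem 1 and Lemma 1, and 3 clearly implies 4.

Assume 1, and take the estimator (12). By (13), the function inside the norm in (16) is a weighted average of
$$(\mathbb P^i-\mathbb P)*(\tilde g_i-g)+(\tilde f_i-f)*(\mathbb Q^i-\mathbb Q)-(\tilde f_i-f)*(\tilde g_i-g).$$
Each term has expected norm $o(n^{-1/2})$ by (1), (3), and Part 2 of Proposition 2. This proves 3.

Assume 4. The continuous members of $\mathcal P_B$ form a closed convex subset $\mathcal Q$ of $\mathsf C(G)$. For $L\in\mathbb N$, let $\mathcal Q_L$ be the set of $(f,g)\in\mathcal Q^2$ such that
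$$\Pr\big(\sqrt n\,\|\hat h_n-f*g\|_1>L\big)\le1/20\qquad\text{for all }n.$$
These sets are closed by Fatou's lemma, and they cover $\mathcal Q^2$. By Baire's theorem, one of them has an interior point $(f_0,g_0)$ relative to $\mathcal Q^2$. For some $\alpha\in(0,1)$, it therefore contains $((1-\alpha)f_0+\alpha f,\ (1-\alpha)g_0+\alpha g)$ for all $f,g\in\mathcal Q$.

Given samples from $f$ and $g$, replace each observation independently, with probability $1-\alpha$, by a draw from $f_0$ or $g_0$, respectively. Let $\hat h_n'$ be the estimator computed from the altered samples, and put
$$\check h_n=\alpha^{-2}\big(\hat h_n'-(1-\alpha)^2f_0*g_0-\alpha(1-\alpha)(\mathbb P_n*g_0+f_0*\mathbb Q_n)\big).$$
By (3), there is $L'$ such that $\|\check h_n-f*g\|_1\le L'/\sqrt n$ with probability at least $9/10$, for all $n$ and all $f,g\in\mathcal Q$. Comparison with (11) gives $\inf_nm_n/n>0$, which is property E by Lemma 1. □

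Under property P, neither boundedness nor sample splitting is needed, and the plug-in method of [19] works as it stands.

**Theorem 3** *Suppose that $G$ has property P, and let $\hat f_n,\hat g_n$ be given by (7). For all densities $f,g\in L^2(G)$, the estimator $\hat h_n=\hat f_n*\hat g_n$ satisfies (16).*

*Proof* Write
$$\hat h_n-f*g=(\hat f_n-f)*g+f*(\hat g_n-g)+(\hat f_n-f)*(\hat g_n-g).$$
By Proposition 3, the first two terms differ from the linear terms in (16) by $o_P(n^{-1/2})$. The norm of the third is at most $\|\hat f_n-f\|_{S_\infty}\|\hat g_n-g\|_2=o_P(n^{-1/2})$. □

**Remark 1** (Consistency) By Theorem 1, the minimax risk tends to zero if and only if every $r_k$ is finite. Such groups are called *tall* in harmonic analysis [17].

**Remark 2** (One sample) The proof of (16) in Theorem 3 does not use independence between the two samples. So it also gives the central limit theorem for $\hat f_n*\hat f_n$ as an estimator of $f*f$.

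## 4 Some Applications

### 4.1 Estimating Products of Two Random Variables

In the following examples, $B\ge3/2$ and $p\in[1,2]$ are fixed.

**Example 1** (Lie groups) Let $G$ be a compact Lie group with identity component $G_0$, and put $q=[G:G_0]$.

Suppose that the Lie algebra is semisimple. By Weyl's dimension formula, each coordinate of a highest weight is smaller than the dimension of the representation, so $G_0$ has property P. Every irreducible representation of $G$ occurs in one induced from an irreducible representation of $G_0$ of no larger dimension, and the induced representation has at most $q$ constituents. Hence $G$ has property P, and Theorem 3 applies. In particular, the density of the composition of two random rotations in $SO(3)$ can be estimated at rate $\sqrt n$ whenever their densities are square integrable.

If the Lie algebra is not semisimple, then $G_0$ has infinitely many one-dimensional representations. Inducing them gives $N_q=\infty$, so $m_n$ is bounded. Thus on $\mathbb T^d$, $O(2)$, or $U(d)$, the minimax risk does not tend to zero.

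**Example 2** (Finite groups) If $G$ is abelian of order $N$, then $N_k=\binom{N+k-1}k$ and $\ell_k\asymp k\log(e+N/k)$. Consequently, uniformly in $N$ and $n$,
$$\mathcal R_{n,p}(G,B)^2\asymp\min\Big(1,\frac{\log(e+N/n)}n\Big).$$
The symmetric group on $N\ge5$ letters has at most $2^{N-1}$ irreducible representations. Two have dimension one, and the others have dimension at least $N-1$. Hence $r_k\le2^k$ and $d_G=1$, so that $\mathcal R_{n,p}\asymp n^{-1/2}$ uniformly in $N$. For densities bounded by $B$, the number of observations needed to learn the law of a product of two random permutations in total variation therefore does not grow with $N$.

**Example 3** (Intermediate rates) Let $\beta>1$ and $G=\prod_{j\ge6}A_j^{b_j}$, where $A_j$ is the alternating group and $b_j=\lceil\exp(j^\beta)\rceil$. The least nontrivial dimension for $A_j$ is $j-1$, so $\log N_k\ge k^\beta$ for $k\ge5$.

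Conversely, at most $\exp(C_\beta k^\beta)$ nontrivial irreducible representations of dimension $k$ factor through a single coordinate. Every irreducible representation is a tensor product of such representations. If their dimensions $k_i$ have product $k$, then $\sum k_i^\beta\le k^\beta$, and $k$ has at most $2^k$ ordered factorizations. Hence $\log r_k=O(k^\beta)$, and Part 2 of Lemma 1 gives $\ell_k\asymp k^\beta$. The minimax risk is thus of order $n^{-1/(2\beta)}$, and every exponent in $(0,1/2)$ occurs.

### 4.2 Products of Three or More Random Variables

A third factor upgrades convergence in $L^2(G)$ to uniform convergence.

**Proposition 4** *Suppose that $G$ has property P. Let $J\ge3$, let $f_1,\dots,f_J\in L^2(G)$ be densities, and compute (7) from independent samples of size $n$ from each. Then*
$$\sqrt n\,\big(\hat f_{1,n}*\dots*\hat f_{J,n}-f_1*\dots*f_J\big)$$
*converges in law in $\mathsf C(G)$ to a centered Gaussian variable.*

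*Proof* Expand the difference in the errors $\Delta_i=\hat f_{i,n}-f_i$. In a term containing at least two errors, apply (1) with one error in $S_\infty$, another error in $S_2$, a third factor in $S_2$, and all other factors in $S_\infty$. By Proposition 3, the term is $o_P(n^{-1/2})$ in $S_1$, and hence uniformly.

In a term containing one error, convolve $\sqrt n\Delta_i$ with a neighboring factor. By Proposition 3, the result converges in law in $L^2(G)$ to a centered Gaussian variable. At least one square integrable factor remains, so convolution with the remaining factors is a continuous linear map from $L^2(G)$ to $\mathsf C(G)$. The $J$ terms of this kind are independent, and the continuous mapping theorem completes the proof. □

### 4.3 Comparison with Linear Estimators

The thresholding in (7) cannot be replaced by a deterministic cutoff. Let $G=SU(2)$, which has one irreducible representation in each dimension. Estimate $f$ and $g$ by their empirical Fourier series over $d_\pi\le L$, and convolve the results.

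At $f=g=1$, the mean squared $L^2$-error is exactly $n^{-2}\sum_{k=2}^Lk^2$. On the other hand, let $D\in\{L+1,L+2\}$ be odd, so that the representation of dimension $D$ is orthogonal. Take a good pair for this representation in the proof of Lemma 2, and put $f=1+\phi/4$ and $g=1+\psi/4$. The estimator is orthogonal to $\chi$, whereas $\int(f*g)\chi\ge c_0/(16D)$. So its error is at least $cL^{-1/2}$.

For every choice of $L$, the maximal root mean squared error over $\mathcal P_{3/2}$ is therefore at least $cn^{-1/4}$. By Theorem 1 and Example 1, the minimax rate is $n^{-1/2}$.
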